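# A GEOMETRIC OBSTRUCTION TO LANCZOS METHODS FOR EXTREME CONE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest Lorentz eigenvalue of a symmetric matrix can be approximated from a few matrix-vector products. We ask which other closed convex cones $K\subseteq\mathbb R^n$ have this property. To each cone we attach a geometric quantity $\gamma\in[0,1]$, its Gaussian defect. We prove that, for every $K$, any adaptive randomized algorithm needs $c\gamma^Cn$ products to approximate the extreme $K$-eigenvalue within $c\gamma^C$ for all matrices of norm at most one. Here $c$ and $C$ are absolute constants. Consequently, a self-dual cone requires order $n$ products at a fixed accuracy unless its metric projection is close in mean square to that of a Lorentz cone. For permutation-invariant cones there is no other obstruction: $o(n)$ products suffice at every fixed accuracy if and only if the defect tends to zero. This happens exactly when the cones are asymptotically cones of revolution about the sparse vectors and the vector of ones. Only products are counted, and all other computation is free.

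**Key words.** eigenvalue complementarity problem, copositivity, Lorentz cone, Lanczos method, query complexity

**AMS subject classifications.** 65F15, 90C33, 68Q17, 52A23

## 1. Introduction.

For a symmetric matrix $A\in\mathbb R^{n\times n}$ and a closed convex cone $\{0\}\ne K\subseteq\mathbb R^n$, we study the value

$$\lambda(A;K)\triangleq\min\{x^{\mathrm T}Ax:\ x\in K,\ \|x\|=1\}.\tag{1.1}$$

It is the smallest $\lambda$ for which the complementarity problem $K\ni x\perp Ax-\lambda x\in K^*$ has a nonzero solution, where $K^*$ is the dual cone [16]. The matrix is *$K$-copositive* when $\lambda(A;K)\ge0$.

For the Lorentz cone $\mathbb K^n=\{(t,z):\|z\|\le t\}$, Zhang, Shen, Yang, and Júdice [19] solve (1.1) by projection onto a single block Krylov subspace. They present their method as one instance of a Krylov approach to cone-constrained eigenvalue problems, and they name products of Lorentz cones as a next case. The purpose of this paper is to find out how far that approach can go.

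The coNP-completeness of classical copositivity [15] does not settle the matter. It leaves open that a few products carry enough information to approximate (1.1). We therefore use the following measure of cost.

DEFINITION 1.1. *We denote by $\mathrm{mv}(K,\varepsilon)$ the least number of products $x\mapsto Ax$ with which a randomized algorithm can return $\lambda(A;K)$ within $\varepsilon$, with probability at least $2/3$, for every symmetric $A$ with $\|A\|\le1$. The algorithm knows $K$, chooses its vectors adaptively, and may perform any measurable computation between products.*

Always $\mathrm{mv}(K,\varepsilon)\le n$, since $n$ products reveal the matrix. We prove three results.

- **A lower bound for every cone** (Theorem 4.3). Take a Lipschitz image of a Gaussian vector with values in $K$, and replace it by the Gaussian vector with the same mean and covariance. The Gaussian defect $\gamma$ measures how far from $K$ the result can lie. We show that $\mathrm{mv}(K,c\gamma^C)\ge c\gamma^Cn$. Among self-dual cones, only those close in mean square to a Lorentz cone can escape a linear bound (Corollary 4.4). The orthant, the semidefinite cone, and products of Lorentz cones of bounded size do not.
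- **An upper bound** (Theorem 3.1). If membership in $K$ is approximately determined by the norm and by $e^r$ linear functionals, then $O(r\log(en/r))$ products suffice when the tolerances are fixed.
- **A characterization** (Theorem 5.2). For permutation-invariant cones the two bounds meet and give a necessary and sufficient condition for $o(n)$ products to suffice at every fixed accuracy.

At fixed accuracy, $O(\log n)$ products suffice for the ordinary eigenvalue problem [13] and the trust-region subproblem [7]. Lower bounds against adaptive algorithms are known for eigenvalues, low-rank approximation, and linear systems [1, 6, 9, 17]. For a single eigenvalue they become linear in $n$ only when the accuracy tends to zero with $n$.

Our hard matrices use an idea of Bandeira, Kunisky, and Wein [3, 4], who hide a feasible vector near the kernel of a Wishart matrix. They treat product distributions, including ones on the hypercube and the orthant, and their hardness conclusions concern running time and rest on the low-degree conjecture. We also use the Wishart conditioning of Braverman, Hazan, Simchowitz, and Woodworth [6], and truncated likelihoods as in Simchowitz, El Alaoui, and Recht [17]. The hypothesis of our Lemma 4.2 is a form of the Franz–Parisi criterion [2]. We show that it yields an unconditional linear bound on products, and that it can be met inside every cone of positive defect.

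Section 2 collects standard facts and introduces the two geometric notions. Section 3 gives the upper bound and section 4 the lower bound. Permutation-invariant cones are treated in section 5, and section 6 contains closing remarks.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The metric projection onto $K$ is $\Pi_K$, and $\mathbf 1$ is the vector of ones. The letters $g,g'$ denote independent standard Gaussian vectors. For a random vector or a probability law $X$, we write $X^\natural$ for the Gaussian with the same mean and covariance. The quadratic Wasserstein distance is $W_2$. The positive absolute constants $c,C$ may change from line to line.

## 2. Two geometric notions.

### 2.1. Preliminary results.

We use the following known facts.

**(F1)** [5] If $f$ is real valued and $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\mathbb P(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/(2L^2)}$.

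**(F2)** (see, e.g., [8]) For functions in the Gaussian Sobolev space,
$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\,\nabla f_1(g)^{\mathrm T}\nabla f_2\big(sg+\sqrt{1-s^2}\,g'\big)\,ds.$$

**(F3)** [18] A law of relative entropy $h$ with respect to the standard Gaussian law is within $W_2$-distance $\sqrt{2h}$ of it.

**(F4)** [10] $W_2(X^\natural,Y^\natural)\le W_2(X,Y)$.

**(F5)** [11] Let $G$ be an $m\times p$ standard Gaussian matrix, $1\le m\le p$, and let $Z$ be a nonempty closed set of unit vectors. With probability at least $1-e^{-t^2/2}$,
$$\min_{z\in Z}\|Gz\|\ge\sqrt{m-1}-\mathbb E\max_{z\in Z}g^{\mathrm T}z-t.$$
Also, $\|G\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$.

**(F6)** [12, Theorem 1.1] Let $M\in\mathbb R^{n\times n}$, let $\Omega$ be an $n\times2k$ standard Gaussian matrix with $2\le k\le n/2$, and let $P$ project orthogonally onto $\operatorname{range}(M\Omega)^\perp$. Then $\mathbb E\|PM\|\le13\sqrt{n/k}\,\sigma_{k+1}(M)$, where $\sigma_{k+1}$ is the $(k+1)$st largest singular value.

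**(F7)** [13] If $\|A\|\le1$ and $0<\xi<1$, then $C\xi^{-1/2}\log(2n)$ Lanczos steps from a random start give a Ritz value within $\xi$ of the smallest eigenvalue, with probability at least $0.9$.

### 2.2. The Gaussian defect.

DEFINITION 2.1. *A random vector $X=F(g)$ is admissible for $K$ if $F:\mathbb R^N\to K$ is $1$-Lipschitz, for some $N$, and $\mathbb E\|X\|^2\le n$. The Gaussian defect of $K$ is*
$$\gamma(K)\triangleq\sup_{X\text{ admissible}}n^{-1/2}\,\|\operatorname{dist}(X^\natural,K)\|_{L^2}\in[0,1].$$

A subspace has defect zero. The Lorentz cone has defect $O(n^{-1/2})$, because by (F1) the two sides of $\|z\|\le t$ are determined up to $O(1)$ by the first two moments.

The defect is bounded below by the nonlinearity of the projection,
$$\nu(K)\triangleq\frac1n\min_{\ell\text{ affine}}\mathbb E\|\Pi_K(g)-\ell(g)\|^2.$$

PROPOSITION 2.2. *For every $K$ we have $\gamma(K)\ge\nu(K)$. If $K$ is self-dual, then $\nu(K)=\frac14-\frac1n\|\mathbb E\Pi_K(g)\|^2$.*

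*Proof.* The vector $X=\Pi_K(g)$ is admissible. Let $\mu$ be its mean, $R$ the square root of its covariance, and $M=\mathbb EXg^{\mathrm T}=\mathbb E\,D\Pi_K(g)$. Since $\Pi_K$ is the gradient of a convex function, $M$ is symmetric and positive semidefinite. The best affine approximation of $X$ is $\mu+Mg$, and the residual has covariance $R^2-M^2$. Operator monotonicity of the square root and (F1) give $0\preceq M\preceq R\preceq I$.

The vector $y=g-X$ lies in $-K^*$ and is orthogonal to $X$. Hence
$$\mathbb E\,y^{\mathrm T}(\mu+Rg)=\mathbb E\,y^{\mathrm T}(\mu+Rg-X)=\operatorname{tr}\big[(I+R)(R-M)\big]\ge\operatorname{tr}\big[(M+R)(R-M)\big]=n\nu(K).$$
On the other hand, $y^{\mathrm T}(\mu+Rg)\le\|y\|\operatorname{dist}(\mu+Rg,K)$ and $\mathbb E\|y\|^2\le n$. The Cauchy–Schwarz inequality gives the first claim.

For self-dual $K$, Moreau's decomposition reads $g=\Pi_K(g)-\Pi_K(-g)$, with orthogonal terms. Thus $M=I/2$ and $\mathbb E\|X\|^2=n/2$, which gives the second claim. ∎

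### 2.3. Approximate revolution cones.

For a finite set $U$ of unit vectors, put $\|x\|_U=\max_{u\in U}|u^{\mathrm T}x|$.

DEFINITION 2.3. *We call $K$ an $(r,\delta,\varepsilon)$-revolution cone if there is a nonempty set $U$ of at most $e^r$ unit vectors, called its axis, such that $\operatorname{dist}(y,K)\le\varepsilon$ whenever $x\in K$ and $y\in\mathbb R^n$ are unit vectors with $\|x-y\|_U\le\delta$.*

The Lorentz cone qualifies with $U=\{e_1\}$ and $\delta=c\varepsilon$. In general, $U$ may span $\mathbb R^n$ even when $r$ is logarithmic in $n$, so the axis cannot simply be placed in the starting block as it is in [19].

## 3. A Krylov method for approximate revolution cones.

The method deflates the bottom of the spectrum and then estimates the moments of the remaining matrix along the axis. Put $\xi=\delta/5$ and $k=\lceil2(r+1)/\xi^2\rceil+3$. If $2k\ge n$, we read the whole matrix. Otherwise we proceed as follows.

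**Algorithm 3.1.** *Input:* a symmetric $A$ with $\|A\|\le1$. *Output:* an estimate of $\lambda(A;K)$.

1. Compute $V=\operatorname{range}((I-A)^j\Omega)$ and the action of $A$ on $V$, where $\Omega$ is an $n\times2k$ Gaussian matrix and $j=\lceil C\xi^{-1}\log(en/k)\rceil$.
2. Apply (F7) to the compression of $A$ to $V^\perp$, and subtract $\xi$ from the Ritz value to obtain $\theta$. Let $P$ project onto $V^\perp$, and put $H=A-\theta I$, $B=PHP$, $T=P-B/3$, with the convention $T^0=P$.
3. Let $U'$ be the union of $U$ and a $\frac12$-net of the unit sphere of $V+AV$ with at most $5^{4k}$ points. For all $a,b\in U'$ and $0\le i\le C\xi^{-2}$, estimate $a^{\mathrm T}T^ib$ by averaging $(a^{\mathrm T}g)(b^{\mathrm T}T^ig)$ over one common sample of $\lceil C\xi^{-10}k\rceil$ Gaussian vectors.
4. Consider the candidates
$$y=v+N_s(u-Hv),\qquad N_s=\sum_{i\ge0}\frac{3^i}{(3+s)^{i+1}}T^i,\tag{3.1}$$
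where $v\in V$, $\|v\|\le1$, $u\in(4/\xi)\operatorname{conv}(\pm U)$, $s\in[\xi,\infty]$, and $N_\infty=0$. Use step 3 to estimate $\|y\|^2$, $y^{\mathrm T}Hy$, and $(a^{\mathrm T}y)_{a\in U}$. Retain a candidate if the first estimate is at most $1+\xi$ and the last is entrywise within $2\xi$ of $(a^{\mathrm T}x)_{a\in U}$ for some unit $x\in K$. Return $\theta$ plus the least estimate of $y^{\mathrm T}Hy$ among the retained candidates.

THEOREM 3.1. *If $K$ is an $(r,\delta,\varepsilon)$-revolution cone with $1\le r\le n$ and $0<\delta\le\varepsilon<1$, then*
$$\mathrm{mv}(K,6\varepsilon)\le C\delta^{-C}\,r\log(en/r).$$

*Proof.* The count of products follows from the description, since step 4 uses none.

*The random steps.* Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $A$. By (F6), Markov's inequality, and Jensen's inequality, with probability at least $0.9$ every unit $x\perp V$ satisfies
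$$(1-x^{\mathrm T}Ax)^j\le x^{\mathrm T}(I-A)^jx\le130\sqrt{n/k}\,(1-\theta_{k+1})^j,$$
and hence $x^{\mathrm T}Ax\ge\theta_{k+1}-\xi$. If step 2 also succeeds, then
$$\theta\ge\theta_{k+1}-2\xi,\qquad\|H\|\le3,\qquad0\preceq T\preceq P.\tag{3.2}$$
In particular $B\succeq0$, and $N_s$ inverts $B+sI$ on $V^\perp$. By Bernstein's inequality and a union bound, all estimates in step 3 are accurate within $c\xi^5$ with probability at least $0.9$. We assume from now on that all three steps succeed.

With $f=u-Hv$, the quantities needed in step 4 are
$$\|v\|^2+f^{\mathrm T}N_s^2f,\qquad v^{\mathrm T}Hv+2(Hv)^{\mathrm T}N_sf+f^{\mathrm T}(N_s-sN_s^2)f,\qquad a^{\mathrm T}v+a^{\mathrm T}N_sf.$$
The vectors $f$ and $Hv$ are known and belong to $(C/\xi)\operatorname{conv}(\pm U')$. The matrices $N_s$, $N_s^2$, and $sN_s^2$ are power series in $T$ whose $i$th coefficients are at most $(i+1)(1+\xi/3)^{-i}$. Truncating these series therefore gives every quantity within $\xi$, uniformly over the candidates.

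*The output is not too large.* Write a minimizer of (1.1) as $\hat x=v+w$, with $v\in V$ and $w\perp V$. Let $w'$ minimize the convex function
$$(v+w')^{\mathrm T}H(v+w')+\xi\|w'\|^2+(8/\xi)\|w'-w\|_U$$
subject to $w'\perp V$ and $\|w'\|\le\|w\|$. The optimality conditions show that $y=v+w'$ has the form (3.1); if $w=0$, take $s=\infty$. Comparison with the feasible point $w$ gives
$$\|y\|\le1,\qquad\|y-\hat x\|_U\le\xi,\qquad y^{\mathrm T}Hy\le\hat x^{\mathrm T}H\hat x+\xi.$$
This candidate is retained, so the output is at most $\lambda(A;K)+2\xi$.

*The output is not too small.* A retained $y$ satisfies $\|y\|^2\le1+2\xi$ and $\|y-x\|_U\le3\xi$ for some unit $x\in K$. Put $y_1=y/\max(1,\|y\|)$. As in the hard case of the trust-region subproblem [14], we restore the missing norm from the bottom of the spectrum.

In the span of the first $k$ eigenvectors of $A$, the vectors orthogonal to $y_1$ and $Hy_1$ form a space of dimension at least $k-2$. A random unit vector $h$ in this space violates $\|h\|_U\le\xi$ with probability at most $2e^{r-(k-2)\xi^2/2}<1$. Choose $h$ with $\|h\|_U\le\xi$, and set $y_2=y_1+(1-\|y_1\|^2)^{1/2}h$.

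Then $\|y_2\|=1$ and $\|y_2-x\|_U\le5\xi=\delta$, so $y_2$ is within $2\varepsilon$ of a unit vector of $K$. By (3.2), $h^{\mathrm T}Hh\le2\xi$. Therefore
$$\lambda(A;K)\le y_2^{\mathrm T}Ay_2+4\varepsilon\le\theta+y^{\mathrm T}Hy+8\xi+4\varepsilon.$$
The output is thus at least $\lambda(A;K)-6\varepsilon$. ∎

## 4. Lower bound analysis.

We need two lemmas. The first says that the inner product of two independent smooth images of Gaussian vectors has Gaussian tails with almost the exact variance. Losing a constant factor in the variance here would break the argument.

LEMMA 4.1. *Let $L\ge1$, and let $\Phi:\mathbb R^N\to\mathbb R^p$ satisfy $\|D\Phi\|\le L$ and $\|D\Phi(x)-D\Phi(y)\|_F\le L\|x-y\|$. Suppose that $z=\Phi(g)$ has mean zero and covariance $I$, and put $z'=\Phi(g')$. Then*
$$\Lambda(t)\triangleq\log\mathbb Ee^{t\,z^{\mathrm T}z'}\le\frac{pt^2}{2(1-3L^3|t|)^2}\qquad\text{for }|t|<\frac1{3L^3}.$$

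*Proof.* Gaussian concentration gives $e^{\Lambda(t)}\le\mathbb Ee^{t^2L^2\|z'\|^2/2}<\infty$ on this interval. Define
$$\Theta(x)=D\Phi(x)\int_0^1\mathbb E\,D\Phi\big(sx+\sqrt{1-s^2}\,g\big)^{\mathrm T}ds.$$
Then $\|\Theta\|\le L^2$, the map $\Theta$ is $2L^2$-Lipschitz in the Frobenius norm, and $\mathbb E\Theta(g)=I$ by (F2).

Let $\mathbb E_t$ refer to the law of $(g,g')$ reweighted by $e^{tz^{\mathrm T}z'-\Lambda(t)}$. Applying (F2) with $g'$ fixed gives
$$\Lambda'(t)=t\,\mathbb E_t\big[z'^{\mathrm T}\Theta(g)z'\big].$$
The reweighted law has relative entropy $h=t\Lambda'(t)-\Lambda(t)\le t\Lambda'(t)$.

Apply (F3) to the marginal law of $g$ and to the conditional law of $g'$ given $g$. By the chain rule for entropy, there are standard Gaussian vectors $\hat g,\hat g'$, with $\hat g'$ independent of $g$, such that $\mathbb E_t\|g-\hat g\|^2\le2h$ and $\mathbb E_t\|g'-\hat g'\|^2\le2h$. Replacing $z'$ by $\Phi(\hat g')$, and then $g$ by $\hat g$, we obtain
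$$\begin{aligned}\mathbb E_t\big[z'^{\mathrm T}\Theta(g)z'\big]&\le\mathbb E_t\operatorname{tr}\Theta(g)+2L^3\sqrt{2ph}+2L^4h\\&\le p+(2L^2+2L^3)\sqrt{2ph}+2L^4h\le\big(\sqrt p+3L^3\sqrt h\big)^2.\end{aligned}$$
Thus $y=(\Lambda'(t)/t)^{1/2}$ satisfies $y\le\sqrt p+3L^3|t|y$. Solving for $y$ and integrating proves the lemma. ∎

The second lemma turns such a tail bound into a bound on products. Fix $0<\eta\le\frac12$, and put $m=\lfloor(1-\eta)p\rfloor$ and $\sigma=\eta^2$. We consider three laws for a matrix $G\in\mathbb R^{m\times p}$:

- under $\mathbb P_0$, it is standard Gaussian;
- under $\mathbb P_v$, for a unit vector $v$, its rows are independent $N(0,I-(1-\sigma^2)vv^{\mathrm T})$;
- under $\mathbb P_*$, we first draw $v$ at random and then use $\mathbb P_v$.

LEMMA 4.2. *Let $0<\tau\le\sqrt\eta/2$ and $\Gamma=520/(\tau\eta)^2$. Suppose that two independent copies of $v$ satisfy*
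$$\mathbb P(|v^{\mathrm T}v'|\ge u)\le4e^{-(1-\eta/2)pu^2/2}\qquad\text{for }0\le u\le\tau.\tag{4.1}$$
*Let an adaptive randomized algorithm use $k\le\tau^4p/(1024\Gamma)$ products with $G^{\mathrm T}G$. If it accepts with probability at most $1/(16\Gamma)$ under $\mathbb P_0$, then it accepts with probability at most $\frac12$ under $\mathbb P_*$.*

*Proof.* We may assume that the queries $x_1,\dots,x_k$ are orthonormal. Let $y_1,y_2,\dots$ be obtained by orthonormalizing $Gx_1,Gx_2,\dots$. At step $t$ we reveal $Gx_t$ and $G^{\mathrm T}y_t$; together with the earlier answers these determine $G^{\mathrm T}Gx_t$. Let $\mathcal F_t$ be generated by the random seed and the first $t$ answers. Let $X_t$ and $Y_t$ project onto the spans of the first $t$ vectors $x_i$ and $y_i$, respectively.

The matrix $Y_tG$ is $\mathcal F_t$-measurable, and $(I-Y_t)GX_t=0$. Under $\mathbb P_0$, given $\mathcal F_t$, the block $(I-Y_t)G(I-X_t)$ is standard Gaussian of size $(m-t)\times(p-t)$. This follows by induction: each step exposes one column and then one row of the block, in directions determined by what has already been seen.

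*Likelihood ratios.* With $\kappa=\sigma^{-2}-1$, the density of $\mathbb P_v$ with respect to $\mathbb P_0$ is $\ell_v=\sigma^{-m}e^{-\kappa\|Gv\|^2/2}$. Put $v_t=(I-X_t)v$. Integrating out the Gaussian block gives
$$\ell_v(t)\triangleq\mathbb E_0[\ell_v\mid\mathcal F_t]=\frac{\sigma^{-m}e^{-\kappa\|Y_tGv\|^2/2}}{(1+\kappa\|v_t\|^2)^{(m-t)/2}}\le\sigma^{-t}\big(1-\|X_tv\|^2\big)^{-m/2}.\tag{4.2}$$
In the same computation for $\ell_v\ell_{v'}$, the base of the denominator is
$$(1+\kappa\|v_t\|^2)(1+\kappa\|v'_t\|^2)-\kappa^2(v_t^{\mathrm T}v_t')^2.$$
Writing $\rho=v^{\mathrm T}v'$, we conclude that
$$\ell_v(t)\ell_{v'}(t)\le\mathbb E_0[\ell_v\ell_{v'}\mid\mathcal F_t],\qquad\mathbb E_0\ell_v\ell_{v'}\le(1-\rho^2)^{-m/2}.\tag{4.3}$$

*Stopping.* Put $a=\tau^2/8$. Let $T_v$ be the first $t\in\{0,\dots,k-1\}$ with $\|X_{t+1}v\|^2>a$, and let $T_v=k$ if there is none. This is a stopping time, because $x_{t+1}$ is $\mathcal F_t$-measurable. The variable $M_v=\ell_v(T_v)$ has mean one under $\mathbb P_0$, and (4.2) gives
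$$M_v\le\sigma^{-k}e^{pa}\le e^{p\tau^2/4}.$$
With $T=\min(T_v,T_{v'})$, optional stopping gives $\mathbb E_0M_vM_{v'}=\mathbb E_0\ell_v(T)\ell_{v'}(T)$. Using (4.3), we obtain
$$\mathbb E_0M_vM_{v'}\le\min\big\{(1-\rho^2)^{-m/2},\,e^{p\tau^2/4}\big\}\le e^{(1-3\eta/4)\omega},\qquad\omega\triangleq\tfrac p2\min(\rho^2,\tau^2).$$
By (4.1), $\mathbb P(\omega\ge x)\le4e^{-(1-\eta/2)x}$ for all $x\ge0$. Also, $1+p\rho^2\le\tau^{-2}(1+2\omega)\le16\tau^{-2}\eta^{-1}e^{\eta\omega/8}$. Consequently,
$$\mathbb E_{v,v'}\big[(1+p\rho^2)\,\mathbb E_0M_vM_{v'}\big]\le\frac{16}{\tau^2\eta}\Big(1+\frac{32}\eta\Big)\le\Gamma.\tag{4.4}$$

*Conclusion.* Let $\mathcal A\in\mathcal F_k$ be the event of acceptance. Splitting according to whether $T_v=k$ gives
$$\mathbb P_v(\mathcal A)\le\mathbb E_0[M_v1_{\mathcal A}]+\mathbb E_0[M_v1_{T_v<k}]\le\mathbb E_0[M_v1_{\mathcal A}]+a^{-1}\mathbb E_0[M_v\,v^{\mathrm T}X_kv].$$
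Let $\overline M$ and $\overline S$ be the averages of $M_v$ and $M_vvv^{\mathrm T}$ over $v$. By (4.4), $\mathbb E_0\overline M^2\le\Gamma$ and $\mathbb E_0\|\overline S\|_F^2\le\Gamma/p$. Since $\|X_k\|_F=\sqrt k$, the Cauchy–Schwarz inequality yields
$$\mathbb P_*(\mathcal A)\le\sqrt{\Gamma\,\mathbb P_0(\mathcal A)}+a^{-1}\sqrt{k\Gamma/p}\le\tfrac14+\tfrac14.\qquad∎$$

We can now prove the main result.

THEOREM 4.3. *There are absolute constants $c,C>0$ with the following property. Let $K\subseteq\mathbb R^n$ be a closed convex cone with $\gamma=\gamma(K)>0$. Suppose that an adaptive randomized algorithm distinguishes the cases*
$$\lambda(A;K)\ge0\qquad\text{and}\qquad\lambda(A;K)\le-3c\gamma^C$$
*with probability at least $2/3$ for symmetric $A$ with $\|A\|\le1$. Then it uses at least $c\gamma^Cn$ products. In particular,*
$$\mathrm{mv}(K,c\gamma^C)\ge c\gamma^Cn.$$

*Proof.* At least one product is needed to tell $I$ from $-I$. We may therefore assume that $n$ exceeds any prescribed absolute power of $2/\gamma$. Put $\eta=\gamma^2/512$ and $\zeta=\gamma/32$.

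*Step 1: a smooth random vector in $K$.* Choose an admissible $F(g)$ with $\|\operatorname{dist}(F(g)^\natural,K)\|_{L^2}\ge\gamma\sqrt n/2$, and define
$$F_1(x)=\mathbb EF\big(\sqrt{1-\eta^2}\,x+\eta g'\big).$$
This map is $1$-Lipschitz and takes values in $K$. Expansion in Hermite polynomials gives $\mathbb E\|F_1(g)-F(g)\|^2\le\eta^2\,\mathbb E\|DF(g)\|_F^2\le\eta^2n$. Moreover,
$$DF_1(x)=\frac{\sqrt{1-\eta^2}}\eta\,\mathbb E\Big[F\big(\sqrt{1-\eta^2}\,x+\eta g'\big)g'^{\mathrm T}\Big],$$
so Bessel's inequality shows that $DF_1$ is $\eta^{-1}$-Lipschitz in the Frobenius norm.

Take $b\in K$ of norm $\eta\sqrt n$ in the direction of $\mathbb EF(g)$, or in any direction of $K$ if this mean vanishes. Put $X=F_1(g)+b\in K$. Its mean $\mu\in K$ satisfies $\eta\sqrt n\le\|\mu\|\le2\sqrt n$, and its covariance satisfies $\Sigma\preceq I$.

Let $P$ be the spectral projector of $\Sigma$ for the eigenvalues at least $\eta^2$, and let $p$ be its rank. Write $\Sigma P=RR^{\mathrm T}$ with $R\in\mathbb R^{n\times p}$. Then $\|R\|\le1$, and the pseudoinverse satisfies $\|R^\dagger\|\le\eta^{-1}$. The vector $z=R^\dagger(X-\mu)$ meets the hypotheses of Lemma 4.1 with $L=\eta^{-2}$.

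The function $f(w)=\operatorname{dist}(\mu+Rw,K)$ is $1$-Lipschitz on $\mathbb R^p$. By (F4),
$$\|f(g)\|_{L^2}\ge(\gamma/2-3\eta)\sqrt n\ge\gamma\sqrt n/4.\tag{4.5}$$
Since $f(w)\le\|w\|$, it follows that $p\ge\gamma^2n/16$.

*Step 2: verification of (4.1).* Let $v=z/\|z\|$, with an arbitrary unit value if $z=0$. Put $\xi=\eta/6$ and $\tau=\xi/(12L^3)$. By (F1),
$$\mathbb P\big(\|z\|^2\le(1-\xi)p\big)\le e^{-\xi^2p/(32L^2)}\le e^{-p\tau^2/2}.$$
For $0\le u\le\tau$, Lemma 4.1 gives $\Lambda(\pm u)\le(1+\xi)pu^2/2$. Hence
$$\mathbb P\big(|z^{\mathrm T}z'|\ge(1-\xi)pu\big)\le2e^{-(1-3\xi)pu^2/2}.$$
These two estimates imply (4.1).

*Step 3: the matrix.* Decompose $x\in\mathbb R^n$ linearly as $x=t\mu+Rw+e$, where
$$t=\frac{\mu^{\mathrm T}x}{\|\mu\|^2},\qquad w=R^\dagger(x-t\mu),\qquad e=(I-P)(x-t\mu).$$
With $G$ as in Lemma 4.2, define
$$Q(x)=\frac{\|Gw\|^2}{\eta^2p}+\frac{p\|e\|^2}{\eta n}+(1-\zeta)pt^2-\|w\|^2.\tag{4.6}$$
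Let $A$ be the symmetric matrix of the form $\eta^4Q/12$. A product with $A$ costs one product with $G^{\mathrm T}G$. Since $\|x-t\mu\|\le\|x\|$, we have $\|A\|\le1$ whenever $\|G\|\le3\sqrt p$.

*Step 4: under $\mathbb P_0$ the matrix is copositive with high probability.* Let
$$Z=\{w\in\mathbb R^p:\|w\|^2=p,\ f(w)\le\gamma\sqrt n/8\}.$$
If $Z\ne\emptyset$, then (4.5) gives $\mathbb E\operatorname{dist}(g,Z)^2\ge\gamma^2p/64$. Thus
$$\mathbb E\max_{w\in Z}g^{\mathrm T}w=p-\tfrac12\mathbb E\operatorname{dist}(g,Z)^2\le(1-4\eta)p.$$
Also, $\sqrt{m-1}\ge(1-\eta)\sqrt p$. By (F5), with probability at least $1-2e^{-\eta^2p/2}$ we have $\|G\|\le3\sqrt p$ and $\|Gw\|\ge2\eta p$ for all $w\in Z$.

On this event, suppose that $Q(x)<0$ for some $x\in K$. Then $w\ne0$, and we scale $x$ so that $\|w\|^2=p$. By (4.6), $\|e\|^2<\eta n$ and $t<1+\zeta$. Since $K$ is a convex cone, it contains
$$x+(1+\zeta-t)\mu=(\mu+Rw)+\zeta\mu+e.$$
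Hence $f(w)\le(2\zeta+\sqrt\eta)\sqrt n\le\gamma\sqrt n/8$, so $w\in Z$. But then $Q(x)\ge4p-p>0$, a contradiction.

*Step 5: under $\mathbb P_*$ it is far from copositive.* Draw $X$, and then draw $G$ from $\mathbb P_v$. Decompose $X$ as in Step 3. We have $\mathbb E\|(t-1)\mu\|^2\le1$ and $w-z=-(t-1)R^\dagger\mu$. By (F1) and (F5), the following hold together with probability at least $0.9$:
$$|t-1|\le\frac C{\eta\sqrt n},\qquad\|w-z\|+\big|\|z\|-\sqrt p\big|\le\frac C\eta,\qquad\|e\|\le\eta\sqrt n+C,$$
$$\|Gv\|\le2\eta^2\sqrt p,\qquad\|G\|\le3\sqrt p,\qquad\|X\|\le4\sqrt n.$$
Substitution in (4.6) gives
$$Q(X)/p\le4\eta^2+\eta-\zeta+C\gamma^{-C}n^{-1/2}\le-\zeta/2.$$
Since $X\in K$, we obtain $\|A\|\le1$ and $\lambda(A;K)\le-c\gamma^{11}$.

*Step 6: conclusion.* Suppose that an algorithm distinguishes the two cases with $q$ products. Run it $\lceil C\log\Gamma\rceil$ times, and accept if the majority reports a negative value. By Step 4, this test accepts with probability at most $1/(16\Gamma)$ under $\mathbb P_0$. By Step 5, it accepts with probability greater than $\frac12$ under $\mathbb P_*$. Lemma 4.2 forces
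$$q\,\lceil C\log\Gamma\rceil>\frac{\tau^4p}{1024\,\Gamma}.$$
Each of $\tau$, $1/\Gamma$, and $p/n$ is at least $c\gamma^C$, which completes the proof. ∎

For self-dual cones, the theorem singles out the Lorentz cone. For $n\ge2$, put
$$\Delta(K)\triangleq\min_{O\text{ orthogonal}}n^{-1/2}\,\|\Pi_K(g)-\Pi_{O\mathbb K^n}(g)\|_{L^2}.$$

COROLLARY 4.4. *Every self-dual cone $K\subseteq\mathbb R^n$ with $\Delta=\Delta(K)>0$ satisfies $\mathrm{mv}(K,c\Delta^C)\ge c\Delta^Cn$.*

*Proof.* Write $\mu=\mathbb E\Pi_K(g)=\|\mu\|e$ with $\|e\|=1$, and let $K'$ be the Lorentz cone with axis $e$. Since $\Pi_{K'}(y)=(y+\|y\|e)/2$ for $y\perp e$, we have
$$\|\Pi_{K'}(g)-(g+\sqrt n\,e)/2\|_{L^2}\le C.$$
By the proof of Proposition 2.2, the residual $\Pi_K(g)-\mu-g/2$ has mean zero and mean square $n\nu$, and $\|\mu\|^2=n(\frac14-\nu)$. Hence
$$\Delta\le\Big[\nu+\big(\tfrac12-\sqrt{\tfrac14-\nu}\,\big)^2\Big]^{1/2}+\frac C{\sqrt n}\le\sqrt{2\nu}+\frac C{\sqrt n}.$$
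If $\Delta\ge2C/\sqrt n$, then $\gamma(K)\ge\Delta^2/8$ and Theorem 4.3 applies. Otherwise, with suitable constants, the claim only says that one product is needed. ∎

*Remark 4.1.* Theorem 4.3 applies to the standard cones of complementarity theory, each time at a sufficiently small fixed accuracy.

1. The orthant has $\nu=\frac14-\frac1{2\pi}$. The extreme Pareto eigenvalue therefore costs $\Theta(n)$ products.
2. For the cone of positive semidefinite matrices of order $d$, the semicircle law gives $\nu\to\frac14-\frac{16}{9\pi^2}>0$. The cost is $\Theta(n)$, where $n=d(d+1)/2$.
3. A Cartesian power of a fixed cone $K_0$ has $\nu=\nu(K_0)$, which is positive unless $K_0$ is a subspace. Apart from that case, the cost is $\Theta(n)$, with constants depending on $K_0$.
4. A product of $k$ Lorentz cones of any sizes costs at least $ck$. Indeed, it contains the orthant spanned by its axes and projects onto it, so the hard matrices for $\mathbb R^k_+$ can be padded with zeros. For factors of bounded size, the extension suggested in [19] cannot save more than a constant factor in the worst-case number of products.

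## 5. Permutation-invariant cones.

We now show that the conditions of sections 3 and 4 coincide under permutation symmetry. We leave one coordinate out of the symmetry, so that cones of symmetric norms are included along with the orthant. The link between the two conditions is a lemma about laws on the line.

LEMMA 5.1. *Let $d$ be a $W_2$-continuous function on the probability laws on $\mathbb R$ with finite second moment. Suppose that*
$$d\big((1-\beta)P_0+\beta P_1^\natural\big)\le d\big((1-\beta)P_0+\beta P_1\big)\tag{5.1}$$
*for all such laws $P_0,P_1$ and all $\beta\in[0,1]$. Then $d(Q)=d(Q^\natural)$ for every $Q$.*

*Proof.* By (5.1), $d(Q^\natural)\le d(Q)$. For the reverse inequality, continuity allows us to assume that $Q$ has a density. In the space $\mathcal B=L^1((1+t^2)\,dt)$, let $\mathcal C$ be the closed convex cone generated by the differences $P^\natural-P$, where $P$ ranges over the probability densities in $\mathcal B$.

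We claim that $Q-Q^\natural\in\mathcal C$. Otherwise, the Hahn–Banach theorem gives a measurable function $\psi$, bounded in modulus by a multiple of $1+t^2$, such that
$$\int\psi\,(P^\natural-P)\ge0\ \text{ for all }P,\qquad\int\psi\,(Q-Q^\natural)<0.$$
Let $\phi$ be bounded and compactly supported, with vanishing moments of orders $0,1,2$. Taking for $P$ the standard normal density plus or minus a small multiple of $\phi$, we find $\int\psi\phi=0$. Hence $\psi$ agrees almost everywhere with a polynomial of degree at most two. Then $\int\psi\,(Q-Q^\natural)=0$, a contradiction.

We can therefore write
$$Q-Q^\natural=D+E,\qquad D=\sum_jc_j(P_j^\natural-P_j),$$
where the sum is finite, $c_j\ge0$, and $\|E\|_{\mathcal B}$ is as small as we wish. For a positive integer $J$ and $0\le i\le J$, define
$$\rho_i=\Big(1-\frac iJ\Big)Q^\natural+\frac iJQ+\Big(|E|-\frac iJE\Big)+\frac1J\sum_jc_jP_j.$$
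All four terms are nonnegative, and $\rho_{i+1}-\rho_i=D/J$. Thus the $\rho_i$ have the same mass, and $\rho_{i+1}$ arises from $\rho_i$ on replacing each component $c_jP_j/J$ by $c_jP_j^\natural/J$.

Let $\bar\rho_i$ be the normalized laws. Repeated use of (5.1) gives $d(\bar\rho_J)\le d(\bar\rho_0)$. Now let $J\to\infty$ and then $\|E\|_{\mathcal B}\to0$. We have $\bar\rho_J\to Q$ and $\bar\rho_0\to Q^\natural$ in $\mathcal B$, hence in $W_2$. Therefore $d(Q)\le d(Q^\natural)$. ∎

THEOREM 5.2. *Let $n$ range over an infinite set of positive integers, and let $K_n\subseteq\mathbb R^n$ be nonzero closed convex cones invariant under permutations of the last $n-1$ coordinates. The following are equivalent.*

(a) *$\mathrm{mv}(K_n,\varepsilon)=o(n)$ for every fixed $\varepsilon>0$.*

(b) *$\gamma(K_n)\to0$.*

(c) *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for each $\alpha\in(0,\frac12)$ and all sufficiently large $n$. If $x\in K_n$ and $y\in\mathbb R^n$ are unit vectors with*
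$$|\mathbf 1^{\mathrm T}(x-y)|\le\delta\sqrt n,\qquad\max_{|S|\le\alpha n}\|x_S-y_S\|\le\delta,\tag{5.2}$$
*where $x_S$ is the subvector indexed by $S$, then $\operatorname{dist}(y,K_n)\le\varepsilon$.*

*Proof.* Theorem 4.3 shows that (a) implies (b).

*(c) implies (a).* We may assume $\delta\le\varepsilon<1$. Let $U$ consist of $\mathbf 1/\sqrt n$ and $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\alpha n\rfloor$. With this axis, $K_n$ is an $(r,\delta/2,\varepsilon)$-revolution cone for large $n$, where $r=C\alpha\log(e/\alpha)\,n$. Since $\delta$ does not depend on $\alpha$, Theorem 3.1 gives $\mathrm{mv}(K_n,6\varepsilon)=o(n)$ on letting $\alpha\to0$.

*(b) implies (c).* Fix $\alpha\in(0,\frac12)$ and $\delta\in(0,1)$, and consider pairs $x,y$ as in (c) along any subsequence of dimensions. It suffices to find a further subsequence on which $\limsup\operatorname{dist}(y,K_n)\le C\sqrt\delta$, with $C$ absolute.

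Let $S$ contain the index $1$ and all indices at which $|x_i|$ or $|y_i|$ exceeds $\sqrt{3/(\alpha n)}$. Then $|S|\le\alpha n$ for large $n$. Outside $S$, the numbers $\sqrt n\,x_i$ and $\sqrt n\,y_i$ are bounded. We pass to a subsequence on which their empirical laws converge in $W_2$ to laws $P$ and $Q$. By (5.2) and $\|x\|=\|y\|=1$, the means of $P$ and $Q$ differ by at most $4\delta$, and so do their second moments. The second moments are at most $2$. Hence
$$W_2(P^\natural,Q^\natural)\le C\sqrt\delta.\tag{5.3}$$

For a law $\rho$ with finite second moment, let $Y$ agree with $\sqrt n\,x$ on $S$ and have independent entries of law $\rho$ elsewhere. Define
$$d(\rho)=\limsup_n\ n^{-1/2}\|\operatorname{dist}(Y,K_n)\|_{L^2}.$$
A coupling of the entries shows that $d$ is $1$-Lipschitz in $W_2$. By permutation invariance, the value $d(\rho)$ is unchanged if the entries outside $S$ are generated in any other way, provided that the mean square $W_2$-distance from their empirical law to $\rho$ tends to zero. In particular,
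$$d(P)=0,\qquad\limsup\operatorname{dist}(y,K_n)\le\delta+d(Q).\tag{5.4}$$

Next we verify (5.1). By continuity, we may assume that $P_1$ is a Lipschitz image of the standard normal law. Fill a proportion $1-\beta$ of the coordinates outside $S$ with deterministic entries whose empirical law tends to $P_0$. Fill the others with independent entries of law $P_1$. The resulting vector $Y$ is an $L$-Lipschitz image of a Gaussian vector and satisfies $\mathbb E\|Y\|^2\le L^2n$, for some $L$ independent of $n$.

The vector $\Pi_{K_n}(Y)/L$ is then admissible. Applying (F4) to $Y$ and $\Pi_{K_n}(Y)$ gives
$$\|\operatorname{dist}(Y^\natural,K_n)\|_{L^2}\le\|\operatorname{dist}(Y,K_n)\|_{L^2}+L\gamma(K_n)\sqrt n.$$
The vector $Y^\natural$ has the same deterministic entries as $Y$, and its other entries are independent with law $P_1^\natural$. Dividing by $\sqrt n$ and using (b), we obtain (5.1).

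Lemma 5.1 and (5.3) now give
$$d(Q)=d(Q^\natural)\le d(P^\natural)+C\sqrt\delta=d(P)+C\sqrt\delta.$$
Together with (5.4), this completes the proof. ∎

*Remark 5.1.* The cones $\{(t,z):\kappa_n\|z\|_p\le t\}$, with a fixed $p\in[1,\infty]$ different from $2$, show both sides of the theorem.

1. Let $\kappa_n=1$. For $p>2$, the inequality $\|z\|_p\le\|z\|^{2/p}\|z\|_\infty^{1-2/p}$ shows that the coordinate vectors form an axis. For $p<2$, every unit vector of the cone is close to a vector with boundedly many nonzero entries, and a net of the unit vectors of that sparsity forms an axis. In both cases $r=O(\log n)$, so $O(\log^2n)$ products suffice at each fixed accuracy.
2. Let $\kappa_n=n^{1/2-1/p}$, so that vectors with entries of equal modulus have asymptotically the same length as in the Lorentz case. Take two unit vectors $z,z'$ with zero sum and, up to rounding, entries in $\{\pm n^{-1/2}\}$ and $\{0,\pm(2/n)^{1/2}\}$, respectively. Their scaled norms tend to $1$ and $2^{1/2-1/p}$. Use the smaller scaled norm as the first coordinate of both, and normalize. One of the resulting vectors lies in the cone. The other stays a fixed distance away, since it violates the constraint by a constant along a functional of bounded Euclidean norm. The pair satisfies (5.2) for small $\alpha$, so (c) fails along every subsequence. The cost is therefore $\Theta(n)$ at some fixed accuracy.

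## 6. Concluding remarks.

A method that approximates the extreme eigenvalue over a convex cone with $o(n)$ products, at every fixed accuracy, can exist only if the Gaussian defect of the cone tends to zero. The metric projection must then be nearly affine in mean square, and a self-dual cone must be close in the same sense to a Lorentz cone. Under permutation symmetry, the condition is also sufficient. In that class, the feature exploited in [19], symmetry of revolution about a small axis, is in its approximate form the only way to avoid a linear number of products.

The results have three limitations. The exponents in Theorems 3.1 and 4.3 are large, and we have not optimized them. Algorithm 3.1 returns only the eigenvalue, and its last step, which uses no products, may take exponential time. Finally, we prove no converse to Theorem 4.3 without symmetry. A subspace of dimension $n/2$ is handled by the ordinary Lanczos method but has no small axis, so a characterization of all cones would have to allow quadratic as well as linear functionals in Definition 2.3.
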